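# No Such Thing as a Free Projection: The Collateral Damage of Removing a Single Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

Projection methods remove a protected attribute from an embedding space by deleting a few dimensions. One hopes that deleting one dimension out of hundreds leaves other attributes nearly intact. We show that this can fail for every choice of direction, and we quantify the worst case.

Consider $M$ linearly separable attributes of a point set in $\mathbb R^d$. We remove the least harmful $k$ dimensions, retrain all linear classifiers optimally, and add up their error rates. If $M>d$, $M/d\to1$ and $M-d+k\to\infty$, the worst-case total is
$$(1+o(1))\,\frac{k}{2(k+1)}\,(M-d+k).$$
For $d<M\le2d$ our bounds agree asymptotically within a factor of two. In particular, there are $2d$ balanced, weakly correlated attributes whose average error rises from $0$ to at least $3/32-2/d$ under every single projection. These examples have very small margins. For $k=o(d)$ we show that the margin below which constant average error can be unavoidable has order $\sqrt k/d$, allowing a vanishing fraction of margin violations.

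## 1 Introduction

A method that removes an attribute from an embedding space has two tasks. The target should become hard to classify, and everything else should remain easy to classify. The second task is critical in amnesic probing (Elazar et al., 2021), where a drop in performance after the removal is read as evidence about the target.

Haghighatkhah et al. (2022) argue that the second task is best served by using as few projections as possible. Their Mean Projection (MP) and Tukey Median Projection (TMP) delete one dimension, whereas Iterative Nullspace Projection (INLP; Ravfogel et al., 2020) deletes many. They prove nearly matching worst-case bounds for the first task. For the second task their evidence is experimental.

It is natural to expect that one well-chosen projection costs about one attribute's worth of information. This is true when there are at most $d$ attributes, since we can project along a direction parallel to $d-1$ of the separating hyperplanes. Embedding spaces, however, can encode more attributes than they have dimensions, a situation known as superposition (Elhage et al., 2022).

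In this paper we bound the cost of a projection in that situation. We define the **damage** of a projection as the sum, over all attributes, of the error rate of the best linear classifier after projection. Completely erasing one balanced attribute contributes $1/2$. We prove the following.

1. **Every direction can be harmful.** There are point sets with $2d$ linearly separable attributes on which every single projection causes damage at least $3d/16-4$.
2. **The damage follows a simple law.** If $M>d$, $M/d\to1$ and $M-d+k\to\infty$, the worst-case damage of the best $k$ projections is asymptotic to $\frac{k}{2(k+1)}(M-d+k)$. For one projection, each attribute in excess of the dimension costs $1/4$.
3. **The critical margin is $\sqrt k/d$.** Let the points lie in the unit ball and let $k=o(d)$. If almost all margins are much larger than $\sqrt k/d$, some $k$ projections leave a vanishing average error. If almost all margins are only known to be at least $\sqrt k/(25d)$, a constant average error can be unavoidable.

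The lower bounds apply to every affine map with a kernel of dimension $k$, however it is chosen.

## 2 Related Work

The closest earlier work is by Haghighatkhah et al. (2021). They give conditions under which one projection destroys the linear separability of one attribute and preserves that of the others. We count the errors that arise when exact preservation is impossible. Haghighatkhah et al. (2022) count errors on the target. TMP forces errors on a $1/(d+1)$ fraction of the smaller class, and on some inputs no single projection forces much more than a $1/d$ fraction. Our question is the reverse one: how many errors can no projection avoid?

LEACE (Belrose et al., 2023) minimizes the squared displacement of the points among affine maps that equalize the class means. Holstege et al. (2025) also preserve the covariance with a task label. Neither objective controls classification error. Several papers explain collateral damage by a relation between the target and the damaged information: statistical dependence (Kumar et al., 2022; Chowdhury et al., 2025) or nearly shared directions (Samanta et al., 2026). Our lower bounds do not involve a target at all.

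Random projections preserve large margins (Arriaga and Vempala, 2006), and our Theorem 3 is a routine calculation of this kind. Chornomaz et al. (2024) study the dimension needed to represent a class by halfspaces for all realizable distributions. There a hard distribution may depend on the map and on the concept. In our setting one point set is fixed in advance and shared by all attributes.

We use several known techniques. Lemma 1 is a variant of the radial isotropic scaling of Barthe (1998) and Forster (2002). Widely separated scales are a standard device in discrete geometry (e.g., Bukh et al., 2011). Our random-order count is a Shapley value computation (Shapley, 1953). The pair of bases in Theorem 4 goes back to Kashin (1977).

## 3 The Cost of Projecting

Our input is a finite multiset $P\subset\mathbb R^d$ with attributes $a_1,\dots,a_M:P\to\{-1,+1\}$. Each attribute is **linearly separable**: there is an affine function $f_j(p)=\theta_j\cdot p+b_j$ with $a_j(p)f_j(p)>0$ for all $p\in P$. We call this an **instance**. An attribute is **balanced** if its mean over $P$ is zero. The **correlation** of $a_j$ and $a_l$ is the mean of $a_ja_l$ over $P$.

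Removing $k$ dimensions means projecting along a $k$-dimensional subspace $W$, where $1\le k<d$. The linear classifiers available afterwards are
$$p\mapsto\operatorname{sgn}(\varphi\cdot p+b),\qquad \varphi\perp W,$$
with $\operatorname{sgn}0=1$. The same classifiers are available after any affine map whose linear part has kernel $W$. Let $\operatorname{err}_W(a_j)$ be the smallest fraction of $P$ that such a classifier misclassifies. We define
$$\operatorname{dam}(W)=\sum_{j=1}^M\operatorname{err}_W(a_j),\qquad D_k(d,M)=\sup_{\text{instances}}\ \min_{\dim W=k}\operatorname{dam}(W).$$

We can always choose $W$ orthogonal to $d-k$ of the normals $\theta_j$, and a constant classifier errs on at most half of the points. Hence $D_k(d,M)=0$ for $M\le d-k$, and otherwise
$$D_k(d,M)\le\tfrac12(M-d+k).\tag{1}$$

This section and the next explain the results. Appendices A–C contain the formal statements and proofs.

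### 3.1 What can always be saved

Consider a projection along $w$ and two attributes whose normals are not orthogonal to $w$. The function
$$\frac{f_j}{\theta_j\cdot w}-\frac{f_l}{\theta_l\cdot w}$$
survives the projection. Its sign always agrees with the sign of at least one of its two summands. It can therefore serve as a classifier for both attributes. If they are uncorrelated, its two error rates add up to $1/2$. So any single projection, including MP and TMP, leaves pairwise uncorrelated attributes with an average accuracy of at least about 75% (Proposition 1).

**Analysis.** After $k$ projections, any $k+1$ separating functions have a surviving linear combination. We choose $W$ at random so that the signs of its coefficients are nearly independent. The $k+1$ error rates then add up to at most about $k/2$ in expectation, whatever the correlations are. We can do this while preserving almost $d$ attributes exactly (Theorem 1).

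### 3.2 What can be lost

Take $M$ generic hyperplanes through the origin. To generate a point, select $d$ of them in random order. Prescribe the scores $\theta_j\cdot p$ for these hyperplanes, with random signs and rapidly increasing magnitudes. This determines the point.

Every classifier is a combination of the $d$ selected scores, and it effectively sees only the largest score that it uses. A classifier that combines $s$ scores therefore sees a given one at most about a $1/s$ fraction of the time. A dimension count shows that no projection leaves many short combinations.

**Analysis.** Put $z=d/M$. On this instance every $k$-dimensional $W$ satisfies (Theorem 2)
$$\operatorname{dam}(W)\ \ge\ \frac{M-d+k}{2}\left(z-\frac{z^{k+1}}{k+1}\right)-\frac{2M}{d}.$$
As $z\to1$ this matches the guarantee of Section 3.1. For $d=300$ and $M=600$, every single projection causes damage above $52$. That is as much as completely erasing more than 100 balanced attributes.

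## 4 The Role of the Margin

Suppose now that $P$ lies in the unit ball and that $\|\theta_j\|=1$. The **margin** of the pair $(p,j)$ is $a_j(p)f_j(p)$. The margins in Section 3.2 are extremely small, so one may ask whether the effect depends on this.

After rescaling, removing $k\le d/2$ random dimensions changes a score by $O(\sqrt k/d)$ in root mean square. Much larger margins are therefore safe (Theorem 3). No choice of directions improves this order in the worst case. There is an instance with $2d$ attributes in which all but a $\sqrt{k/d}$ fraction of the margins are at least $\sqrt k/(25d)$, and removing any $k$ dimensions causes constant average error (Theorem 4).

| Setting | Worst-case damage of the best $k$ projections |
|---|---|
| $M\le d-k$ | $0$ |
| $M>d$, $M/d\to1$ | $(1+o(1))\frac{k}{2(k+1)}(M-d+k)$ |
| $d<M\le2d$ | between $d/M-o(1)$ and $1+o(1)$ times $\frac{k}{2(k+1)}(M-d+k)$ |
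| almost all margins $\gg\sqrt k/d$ | $o(M)$ |
| $M=2d$, almost all margins $\ge\sqrt k/(25d)$ | $\Theta(M)$ |

*Table 1: Summary of the results. Rows two and three assume $M-d+k\to\infty$. The last two rows assume $k=o(d)$.*

## 5 Conclusion

This paper asked how much accuracy must be lost when a few dimensions are removed. In the worst case, the answer is governed by the number of attributes in excess of the remaining dimension. When $M/d\to1$ and $k=o(M-d)$, one projection is better than several, but asymptotically by at most a factor of two. A small number of projections therefore does not by itself show that an intervention was targeted. A probing study needs to check the margins or accuracies of the other attributes as well.

Two questions remain open. The first is the exact constant when $M/d$ tends to a limit larger than one. The second is whether $o(d)$ projections can be forced to bring almost all balanced attributes close to chance.

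## 6 Limitations

**Worst-case inputs.** Our instances are constructed. We ran no experiments and do not claim that trained embeddings behave like them.

**Margins.** The sharp constant uses a very large point set with very small margins. With margins of order $\sqrt k/d$ we obtain only an unspecified positive constant.

**Preservation only.** Theorems 1 and 3 choose a projection that limits the damage. They do not assert that it also guards a given target.

**Linear maps and classifiers.** We prove nothing about non-linear erasers or probes.

## 7 Ethics

These results should not be read as a reason to leave harmful bias in place. They show that the side effects of a debiasing step need to be measured, even when the step is as small as one projection.

## A The Upper Bound

Since $P$ is finite, the negation of a linear classifier is again a linear classifier on $P$. We use this without further comment.

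**Proposition 1.** *If all pairwise correlations are at most $\kappa$ in absolute value, then every projection along a single vector $w$ has damage at most $(1+\kappa)M/4+1/2$.*

*Proof.* Attributes with $\theta_j\cdot w=0$ have error zero. Pair up the others. At most one is left over, and its error is at most $1/2$.

For a pair $j,l$ put $y_1=f_j/(\theta_j\cdot w)$ and $y_2=-f_l/(\theta_l\cdot w)$. The normal of $y_1+y_2$ is orthogonal to $w$. Use $\operatorname{sgn}(y_1+y_2)$ to predict both $\operatorname{sgn}y_1=\pm a_j$ and $\operatorname{sgn}y_2=\pm a_l$. Where these two signs agree, both predictions are right. Elsewhere exactly one is wrong. They disagree on at most a $(1+\kappa)/2$ fraction of $P$. ∎

To handle arbitrary correlations and several projections, we first spread out the normals.

**Lemma 1.** *Let $(v_j)$ be a finite family of vectors in a Euclidean space $U$ that can be partitioned into $K$ linearly independent sets. There is a symmetric positive definite map $T$ on $U$ such that $u_j=Tv_j/\|Tv_j\|$ satisfies $\sum_j(u_j\cdot e)^2\le2K$ for every unit vector $e$.*

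*Proof.* For $0\prec Q\preceq I$ let
$$F(Q)=\sum_j\log(v_j^{\mathsf T}Qv_j)-2K\log\det Q.$$
Let the columns of $V$ form one of the independent sets. Hadamard's inequality and eigenvalue interlacing give
$$\prod_{v\in V}v^{\mathsf T}Qv\ \ge\ \det(V^{\mathsf T}QV)\ \ge\ \det(V^{\mathsf T}V)\det Q,$$
where we used that all eigenvalues of $Q$ are at most one. Hence $F(Q)\ge C-K\log\det Q$ for a constant $C$. It follows that $F$ attains its minimum at some $Q\succ0$. Put $T=Q^{1/2}$.

The map $T(I-\varepsilon ee^{\mathsf T})T$ is admissible for $0<\varepsilon<1$. Minimality gives
$$\sum_j\log\bigl(1-\varepsilon(u_j\cdot e)^2\bigr)-2K\log(1-\varepsilon)\ge0.$$
Divide by $\varepsilon$ and let $\varepsilon\to0$. ∎

**Theorem 1.** *Let $M\ge d$ and let $n$ be an integer with $2k\le n\le d$. Then*
$$D_k(d,M)\le(M-d+n)\left(\frac{k}{2(k+1)}+\frac{11k^{3/2}}{\sqrt n}\right).$$

*Proof.* Put $m=M-d+n$ and $K=\lceil2m/n\rceil\le3m/n$.

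**The preserved attributes.** Start with an $n$-dimensional subspace $U$ orthogonal to $\theta_1,\dots,\theta_{d-n}$. Let $v_j$ be the orthogonal projection of $\theta_j$ onto the current $U$, and let $A=\{j:v_j\ne0\}$. Initially $|A|\le m$.

As long as some subspace $V\subseteq U$ contains $v_j$ for more than $K\dim V$ indices $j\in A$, replace $U$ by $U\cap V^\perp$. Those indices leave $A$ and never return. In total we lose at most $m/K\le n/2$ dimensions, so at the end $\dim U\ge k$.

The Rado–Horn theorem (Horn, 1955) states that a family of vectors splits into $K$ linearly independent sets if every subfamily has size at most $K$ times its rank. Thus Lemma 1 applies to $(v_j)_{j\in A}$. Rescale each $f_j$ with $j\in A$ by a positive number so that $Tv_j=u_j$.

Let $g_1,\dots,g_k$ be independent standard Gaussian vectors in $U$, and put $W=\operatorname{span}(Tg_1,\dots,Tg_k)$. Almost surely $\dim W=k$. Attributes outside $A$ have error zero. For $j\in A$ define
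$$r_j=(\theta_j\cdot Tg_1,\dots,\theta_j\cdot Tg_k)=(u_j\cdot g_1,\dots,u_j\cdot g_k)\in\mathbb R^k.$$

**One group.** Fix $G\subseteq A$ with $|G|=k+1$. Choose, measurably in $(r_j)_{j\in G}$, a unit vector $\lambda$ with $\sum_{j\in G}\lambda_jr_j=0$. The normal of $f=\sum_{j\in G}\lambda_jf_j$ is orthogonal to $W$. Predict $a_j$ by $\operatorname{sgn}(\lambda_j)\operatorname{sgn}(f)$. The sum $\Psi\in[0,k+1]$ of these error rates is a function of $(r_j)_{j\in G}$.

We first evaluate this function on independent standard Gaussian vectors $r_j$. Then $\lambda$ is uniform on the sphere, up to a global sign that almost surely does not affect the predictions. Fix $p\in P$ and condition on the numbers $y_j=|\lambda_jf_j(p)|$. The signs $\sigma_j=\operatorname{sgn}(\lambda_jf_j(p))$ are independent and uniform. The prediction of $a_j(p)$ is right exactly when $\sigma_j$ equals
$$H(\sigma)=\operatorname{sgn}\sum_{l\in G}\sigma_ly_l.$$
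Almost surely there are no ties, so $H$ is odd and monotone. By monotonicity, $\mathbb E[\sigma_jH]$ is the probability that flipping $\sigma_j$ changes $H$. The Poincaré inequality on the cube (O'Donnell, 2014, Section 2.3) states that these probabilities sum to at least $\operatorname{Var}H$, which is $1$. The expected number of wrong predictions at $p$ is therefore at most $((k+1)-1)/2$. Thus $\mathbb E\Psi\le k/2$ for independent $r_j$.

The actual $(r_j)_{j\in G}$ consist of $k$ independent copies of $N(0,\Gamma)$, where $\Gamma$ is the Gram matrix of $(u_j)_{j\in G}$. If $\|\Gamma-I\|_F\le1/2$, then $x-\log(1+x)\le x^2$ for $|x|\le1/2$ gives
$$\operatorname{KL}\bigl(N(0,\Gamma)\,\|\,N(0,I)\bigr)\le\tfrac12\|\Gamma-I\|_F^2.$$
By Pinsker's inequality, the total variation distance from the independent case is at most $2\sqrt k\,\|\Gamma-I\|_F$. This bound is trivial if $\|\Gamma-I\|_F>1/2$. In all cases,
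$$\mathbb E\Psi\le\frac k2+2(k+1)\sqrt k\,\|\Gamma-I\|_F.$$

**All groups.** Split $A$ uniformly at random into groups of size $k+1$. At most $k$ indices are left over, and they contribute at most $k/2$. For each group, Lemma 1 gives
$$\mathbb E\|\Gamma-I\|_F^2\le k(k+1)\frac{2K}{|A|-1}\le\frac{8k^2K}{|A|}.$$
Summing over the groups yields
$$\mathbb E\operatorname{dam}(W)\le\frac{k|A|}{2(k+1)}+2k^{3/2}\sqrt{8K|A|}+\frac k2\le\frac{km}{2(k+1)}+\frac{11k^{3/2}m}{\sqrt n}.$$
Some $W$ does at least as well as the expectation. ∎

## B The Lower Bound

Throughout this appendix $2\le d<M$ and $\Theta=(\theta_1,\dots,\theta_M)$.

For a $k$-dimensional subspace $W$, a **relation for $j$** is a set $S\ni j$ for which there are coefficients $\lambda_i$ with $\lambda_j\ne0$ and $\sum_{i\in S}\lambda_i\theta_i\perp W$. Let $s_j(W)$ be the smallest size of a relation for $j$, or $k+1$ if there is none of size at most $k$. Our first lemma limits the number of short relations.

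**Lemma 2.** *For almost every $\Theta$, any $d$ of the $\theta_j$ are linearly independent, and for all $1\le k<d$ every $k$-dimensional $W$ satisfies*
$$\sum_{j=1}^M\frac1{s_j(W)}\le d-k+\frac{M-d+k}{k+1}.\tag{2}$$

*Proof.* The first claim is clear. Fix $k$. A *pattern* consists of an ordering of the indices, a set $\Lambda$ of indices, and for each $j\in\Lambda$ a set $S_j$ of size at most $k$ whose last element is $j$. Its *weight* is $\omega=\sum_{j\in\Lambda}(k+1-|S_j|)$.

Let $\Pi_W$ be the orthogonal projection onto $W$. We say that $(W,\Theta)$ *realizes* the pattern if
$$\Pi_W\theta_j\in\operatorname{span}\{\Pi_W\theta_i:i\in S_j\setminus\{j\}\}\qquad\text{for all }j\in\Lambda.$$
The realizing pairs form a semialgebraic set. We use two standard facts (Bochnak et al., 1998). A semialgebraic map does not increase dimension. If its fibres have dimension at most $e$, it lowers dimension by at most $e$.

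The subspace $W$ ranges over a set of dimension $k(d-k)$. Given $W$ and the earlier normals, a normal $\theta_j$ with $j\in\Lambda$ is confined to a subspace of codimension at least $k+1-|S_j|$. The realizing pairs therefore have dimension at most $k(d-k)+Md-\omega$. If $\omega>k(d-k)$, the tuples $\Theta$ that occur form a null set. There are finitely many patterns, so almost every $\Theta$ realizes only patterns of weight at most $k(d-k)$.

Take such a $\Theta$ and any $W$. For each $j$ with $s_j=s_j(W)\le k$, choose a relation $S_j$ of size $s_j$. Order the indices uniformly at random, and let $\Lambda$ consist of those $j$ that come last in $S_j$. This pattern is realized, and $j\in\Lambda$ has probability $1/s_j$. Taking the expected weight gives
$$\sum_{j=1}^M\frac{k+1-s_j}{s_j}\le k(d-k),$$
which rearranges to (2). ∎

The next lemma will control the correlations. For a set $J$ of $d-1$ indices, let $v_J$ be a unit vector orthogonal to all $\theta_i$ with $i\in J$. For uniformly random $J$ and $j\ne l$, put
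$$\kappa_{jl}=\mathbb E_J\bigl[\mathbf 1\{j,l\notin J\}\operatorname{sgn}(\theta_j\cdot v_J)\operatorname{sgn}(\theta_l\cdot v_J)\bigr].$$

**Lemma 3.** *If the $\theta_j$ are independent standard Gaussian vectors, then $\mathbb E\kappa_{jl}^2\le2/d$.*

*Proof.* Expand the square using two independent sets $J,J'$. Both avoid $j$ and $l$ with probability at most $(M-d+1)/M$. Condition on this event. Averaging over $\theta_j$ and $\theta_l$ gives
$$\left(\tfrac2\pi\arcsin(v_J\cdot v_{J'})\right)^2\le(v_J\cdot v_{J'})^2.$$
Let $r=|J'\setminus J|$. Given the normals indexed by $J\cap J'$, the lines spanned by $v_J$ and $v_{J'}$ are independent and uniform in a space of dimension $r+1$. The right-hand side thus has expectation $1/(r+1)$. By Vandermonde's identity,
$$\mathbb E\frac1{r+1}=\frac{\sum_{r\ge0}\frac1{r+1}\binom{M-d-1}{r}\binom{d-1}{d-1-r}}{\binom{M-2}{d-1}}\le\frac{\binom{M-1}{d}}{(M-d)\binom{M-2}{d-1}}=\frac{M-1}{(M-d)d}.$$
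Multiplying by $(M-d+1)/M$ gives at most $2/d$. ∎

From now on, fix a $\Theta$ that satisfies Lemma 2 and for which the mean of $\kappa_{jl}^2$ over all pairs is at most $2/d$. For a set $I$ of $d$ indices, write
$$\varphi=\sum_{i\in I}c_i^I(\varphi)\,\theta_i.$$
A **configuration** is a subspace $W$ with $1\le\dim W<d$, together with unit vectors $\varphi_1,\dots,\varphi_M\perp W$. Its **coefficients** are the $q=Md\binom Md$ numbers $c_i^I(\varphi_j)$. We need to round very small coefficients to zero.

**Lemma 4.** *For every $\tau>0$ and all sufficiently small $\tau'\in(0,\tau)$ the following holds. Suppose that no coefficient of a configuration has absolute value in $(\tau',\tau)$. Then there is a configuration $(W^*,\varphi_1^*,\dots,\varphi_M^*)$ with $\dim W^*=\dim W$ such that $c_i^I(\varphi_j^*)=0$ if and only if $|c_i^I(\varphi_j)|\le\tau'$.*

*Proof.* Otherwise there is a sequence of counterexamples with $\tau'\to0$. Pass to a subsequence on which $\dim W$ and the set of small coefficients are constant. By compactness, a further subsequence converges to a configuration. In the limit the small coefficients vanish, and the others have absolute value at least $\tau$. This limit is a valid choice for every member of the subsequence, a contradiction. ∎

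We are now ready for the main construction.

**Theorem 2.** *Let $2\le d<M$ and $z=d/M$. There is an instance in $\mathbb R^d$ with $M$ balanced attributes, whose mean squared pairwise correlation is at most $2/d$, such that for all $1\le k<d$ and every $k$-dimensional $W$,*
$$\operatorname{dam}(W)\ge\frac{M-d+k}{2}\left(z-\frac{z^{k+1}}{k+1}\right)-\frac{2M}{d}.$$

*Proof.* **The points.** Let $B$ bound all $|c_i^I(\varphi)|$ over unit vectors $\varphi$. Put $N=2qM$ and $\tau_1=1$. For $t=1,\dots,N$, choose first $\rho_t\in(0,1)$ and then $\tau_{t+1}\in(0,\tau_t)$ so small that
$$2MB\rho_t<\tau_t,\qquad 2M\tau_{t+1}<\tau_t\rho_t^{\,d},\tag{3}$$
and that Lemma 4 holds for $(\tau,\tau')=(\tau_t,\tau_{t+1})$. One more smallness condition on $\rho_t$, depending only on $\Theta$, is given below.

The multiset $P$ has one point for each choice of

- a scale $t\in\{1,\dots,N\}$,
- a sequence $\pi=(i_1,\dots,i_d)$ of distinct indices, with underlying set $I$, and
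- a vector $\xi\in\{\pm1,\dots,\pm M\}^d$.

This point is the solution $p$ of $\theta_{i_r}\cdot p=\xi_r\rho_t^{\,d-r}$ for $r=1,\dots,d$. For every $\varphi$ we then have
$$\varphi\cdot p=\sum_{r=1}^dc^I_{i_r}(\varphi)\,\xi_r\,\rho_t^{\,d-r}.\tag{4}$$

**The attributes.** Put $a_j(p)=\operatorname{sgn}(\theta_j\cdot p)$. If $j\notin I$, all $c_i^I(\theta_j)$ are nonzero, because any $d$ normals are independent. We take $\rho_t$ so small that the term $r=d$ in (4) outweighs all other terms together for every such $\varphi=\theta_j$. Then no score vanishes, so the attributes are linearly separable. They are balanced by the symmetry $\xi\mapsto-\xi$.

Given $t$ and $\pi$, let $J=\{i_1,\dots,i_{d-1}\}$. The labels with index in $J$ are the signs of $\xi_1,\dots,\xi_{d-1}$. For $j\notin J$ we have $\theta_j\cdot v_J=c^I_{i_d}(\theta_j)\,\theta_{i_d}\cdot v_J$, and hence
$$a_j(p)=\operatorname{sgn}(\xi_d)\operatorname{sgn}(\theta_{i_d}\cdot v_J)\operatorname{sgn}(\theta_j\cdot v_J).$$
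It follows that the correlation of $a_j$ and $a_l$ is exactly $\kappa_{jl}$.

**Rounding the classifiers.** Fix $W$, and let $\operatorname{sgn}(\varphi_j\cdot p+\beta_j)$ be an optimal classifier for $a_j$ with $\varphi_j\perp W$. We may take $\|\varphi_j\|=1$, since a large offset gives a constant classifier on $P$.

Call a scale $t$ *clean* if no coefficient of this configuration has absolute value in $(\tau_{t+1},\tau_t)$. At most $q$ scales are not clean. Fix a clean $t$, and take $(W^*,\varphi_1^*,\dots,\varphi_M^*)$ from Lemma 4. Define the nonempty sets
$$S_j^I=\{i\in I:c_i^I(\varphi_j^*)\ne0\}.$$
We say that $j$ is *visible* in $\pi$ if $j$ is the element of $S_j^I$ that comes last in $\pi$.

**Invisible attributes are misclassified.** Suppose that $j=i_r$ occurs in $\pi$ but is not visible. Let $i_h$ be the last element of $S_j^I$, so $h\ne r$. By (4), changing $\xi_h$ changes $\varphi_j\cdot p$ by at least $\delta=\tau_t\rho_t^{\,d-h}$.

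Now consider flipping the sign of $\xi_r$. If $r<h$, this changes $\varphi_j\cdot p$ by at most $2MB\rho_t^{\,d-h+1}$. If $r>h$, then $j\notin S_j^I$, and the change is at most $2M\tau_{t+1}$. By (3), both bounds are smaller than $\delta$.

Fix $|\xi_r|$ and all coordinates of $\xi$ other than $r$ and $h$. Each of the $2M$ values of $\xi_h$ gives two points with opposite labels $a_j$. Their values of $\varphi_j\cdot p$ span an interval of length less than $\delta$. These $2M$ intervals are translates of each other by at least $\delta$, so at most one contains $-\beta_j$. In every other pair, both points get the same prediction and one of them is misclassified. Given $t$ and $\pi$, the error rate on $a_j$ is thus at least $\frac12(1-\frac1{2M})$.

**Attributes are rarely visible.** Given $I$, the order $\pi$ is uniform. Therefore
$$\Pr_\pi[j\text{ visible}]=\mathbb E_I\frac{\mathbf 1\{j\in S_j^I\}}{|S_j^I|}.$$
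Sets $S_j^I$ of size greater than $d/2$ contribute at most $2/d$. At most one set $S$ of size $s\le d/2$ occurs as $S_j^I$. Indeed, two different such representations of $\varphi_j^*$ would give a dependency among at most $d$ normals.

If $j\in S$, then $S$ is a relation for $j$ with respect to $W^*$, so $s\ge s_j:=s_j(W^*)$. Moreover $\Pr[S\subseteq I]\le z^s$. Hence
$$\Pr_\pi[j\text{ visible}]\le\frac{z^{s_j}}{s_j}+\frac2d.$$

Write $1/s_j=\mu_j+(1-\mu_j)/(k+1)$ with $\mu_j\in[0,1]$. Inequality (2) for $W^*$ says that $\sum_j\mu_j\le d-k$. The function $x\mapsto xz^{1/x}$ is convex and increasing for $x>0$, so
$$\sum_j\frac{z^{s_j}}{s_j}\le\sum_j\left(\mu_jz+(1-\mu_j)\frac{z^{k+1}}{k+1}\right)\le(d-k)z+(M-d+k)\frac{z^{k+1}}{k+1}.$$

**Adding up.** Exactly $d=Mz$ indices occur in $\pi$. The expected number that occur but are not visible is thus at least
$$X=(M-d+k)\left(z-\frac{z^{k+1}}{k+1}\right)-\frac{2M}d.$$
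If $X\le0$ there is nothing to prove. Otherwise, since at least a $1-\frac1{2M}$ fraction of the scales are clean and $X\le M$,
$$\operatorname{dam}(W)\ge\left(1-\frac1{2M}\right)^2\frac X2\ge\frac X2-\frac12.$$
This implies the stated bound, because $1/2\le M/d$. ∎

**Corollary 1.** *Let $1\le k<d<M\le2d$ vary so that $M-d+k\to\infty$, and put $z=d/M$. Then*
$$z-o(1)\ \le\ \frac{D_k(d,M)}{\frac{k}{2(k+1)}(M-d+k)}\ \le\ 1+o(1).$$
*For $k=1$ the lower bound improves to $1-(1-z)^2-o(1)$. In particular, the ratio tends to $1$ if $M/d\to1$.*

*Proof.* The lower bounds follow from Theorem 2. We use $2M/d\le4$, the inequality $z-z^{k+1}/(k+1)\ge zk/(k+1)$, and for $k=1$ the identity $2z-z^2=1-(1-z)^2$.

For the upper bound it suffices to treat subsequences on which $k$ is constant or $k\to\infty$. In the first case apply Theorem 1 with $n=\lfloor(M-d)^{2/3}\rfloor$. In the second case apply (1). ∎

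For $M=2d$ and $k=1$, Theorem 2 gives damage at least $3(d+1)/16-4$. This yields the bounds quoted in the abstract and in Section 1.

## C Margins

In this appendix $P$ lies in the unit ball and the normals $\theta_j$ are unit vectors.

**Theorem 3.** *Let $k\le d/2$ and $\gamma>0$. Suppose that all but an $\varepsilon$ fraction of the pairs $(p,j)$ have margin at least $\gamma$. Then a uniformly random $k$-dimensional $W$ satisfies*
$$\mathbb E\operatorname{dam}(W)\le M\left(\varepsilon+\frac{4k}{\gamma^2d^2}\right).$$

*Proof.* Let $\Pi$ be the orthogonal projection onto $W^\perp$, so that $\mathbb E\Pi=\frac{d-k}{d}I$. A diagonal entry of $\Pi$ has a beta distribution with variance $\frac{2k(d-k)}{d^2(d+2)}$. From $\Pi^2=\Pi$ and symmetry, an off-diagonal entry has variance $\frac{k(d-k)}{d(d-1)(d+2)}$. Different entries of a row are uncorrelated, by invariance under coordinate reflections. Rotation invariance now gives $\operatorname{Var}(\theta_j\cdot\Pi p)\le2k(d-k)/d^3$.

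Use the normal $\varphi_j=\frac{d}{d-k}\Pi\theta_j$ with the original offset. Then $\varphi_j\cdot p$ has mean $\theta_j\cdot p$ and variance at most $4k/d^2$. Chebyshev's inequality finishes the proof. ∎

**Theorem 4.** *There is a constant $c>0$ with the following property. For all sufficiently large $d$ and each $1\le k\le d/2$, there is an instance with $2d$ attributes such that*

1. *all but a $\sqrt{k/d}$ fraction of the pairs $(p,j)$ have margin at least $\gamma=\sqrt k/(25d)$, and*
2. *every $k$-dimensional $W$ has $\operatorname{dam}(W)\ge cd$.*

*Proof.* **The normals.** Let $O$ be a uniformly random orthogonal matrix and let $h=\lfloor\alpha d\rfloor$. For fixed unit vectors $x,y$ we have $\Pr[|x\cdot Oy|\ge1/4]\le2e^{-d/32}$. The unit sphere of $\mathbb R^h$ has a $1/4$-net of size at most $9^h$, and the norm of an $h\times h$ matrix is at most twice the maximum of its bilinear form on this net. So some $h\times h$ submatrix of $O$ has norm above $1/2$ with probability at most $2\binom dh^2 81^he^{-d/32}$. For a small constant $\alpha\le1/8$ and large $d$ this is less than one.

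Fix an $O$ without such a submatrix. Let $\theta_1,\dots,\theta_{2d}$ be the standard basis vectors and the columns of $O$. Then $\sum_j\theta_j\theta_j^{\mathsf T}=2I$, and
$$\text{the Gram matrix of at most $h$ normals has all eigenvalues in }[1/2,3/2].\tag{5}$$

**The points.** We first define a distribution. Put $t=h-1$. Choose a uniform set $J$ of $t$ indices and independent uniform signs $(\sigma_i)_{i\in J}$. Let $\Pi_J$ be the orthogonal projection onto $\operatorname{span}\{\theta_i:i\in J\}$. Let $y$ be the vector in this span with $\theta_i\cdot y=\gamma\sigma_i$ for all $i\in J$. Independently of the signs, draw
$$g\sim N\left(0,\frac{I-\Pi_J}{9d}\right).$$
Set $p=y+g$ and $a_j(p)=\operatorname{sgn}(\theta_j\cdot p)$.

By (5) we have $\|y\|^2\le2\gamma^2t<1/4$, and flipping one sign moves $y$ by at most $3\gamma$. Thus $\|p\|\le1$ except with probability $e^{-\Omega(d)}$.

If $j\in J$, the margin is exactly $\gamma$. If $j\notin J$, then (5) shows that $\theta_j\cdot g$ has variance at least $1/(18d)$. The margin is then below $\gamma$ with probability at most $\frac15\sqrt{k/d}$.

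**Many attributes are affected.** Fix $W$ and put $w_j=\|\Pi_W\theta_j\|^2$. These numbers sum to $2k$. By (5), any $t$ of them sum to at most $3k/2$. Those outside the largest $t$ therefore sum to at least $k/2$. Hence each of the largest $t$ is at least $k/(4d)$.

**Each of them has constant error.** Fix such an index $j$ and a classifier with unit normal $\varphi\perp W$. (Constant classifiers have error $1/2$.) The vector $\psi=\varphi-(\varphi\cdot\theta_j)\theta_j$ is orthogonal to $\theta_j$ and satisfies $\|\psi\|^2\ge w_j\ge k/(4d)$.

Condition on $j\in J$, which has probability $t/(2d)$. By (5),
$$\mathbb E\|\Pi_J\psi\|^2\le2\,\mathbb E\sum_{i\in J}(\theta_i\cdot\psi)^2\le2\cdot\frac t{2d}\cdot2\|\psi\|^2\le\frac{\|\psi\|^2}4.$$
By Markov's inequality, with conditional probability at least $1/2$ we have
$$\|(I-\Pi_J)\varphi\|^2=\|(I-\Pi_J)\psi\|^2\ge\frac k{8d}.$$
For such $J$, the Gaussian variable $\varphi\cdot g$ has standard deviation at least $\sqrt k/(9d)$. Flipping $\sigma_j$ changes the prediction only if this variable lies in an interval of length at most $3\gamma$ determined by $J$ and the signs. That has probability at most $27/(25\sqrt{2\pi})<1/2$. Flipping $\sigma_j$ always changes the label. The error is therefore at least
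$$\frac t{2d}\cdot\frac12\cdot\frac12\cdot\frac12=\frac t{16d}.$$
Summing over the $t$ indices gives damage at least $t^2/(16d)$ for this distribution.

**A finite instance.** Condition on $\|p\|\le1$, which changes probabilities by $e^{-\Omega(d)}$. The error sets are symmetric differences of two halfspaces, and the sets of small margin are slabs. They form a class of finite VC dimension. By Vapnik and Chervonenkis (1971), a large enough sample approximates the probabilities of all sets in such a class to within $1/d^2$, with positive probability. Almost surely no sample point lies on one of the separating hyperplanes. Such a sample has both required properties with $c=\alpha^2/32$. ∎
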